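# Sharp thresholds for recovering overlapping cyclic triads in paired comparisons data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cyclic part of a preference profile is a combination of cyclic triads, and one would like to know which triads are present. We determine, at the level of exponents, how many comparisons this takes in a random model where the number of triads is proportional to the number of pairs. Every pair among $K$ items is compared $K^{\kappa+o(1)}$ times with Gaussian errors. Each triad is active independently with probability $\lambda/K$, and the coefficients are independent with a bounded density and finite variance. The answer is governed by a combinatorial quantity, the load of a triad. All but an arbitrarily small fraction of the triads with load above $1+2/\kappa$ can be placed on a list of length $O(K^2)$. No such list captures more than $o(K^2)$ triads whose load is bounded away from this value from below. It follows that almost exact recovery has a critical exponent. The exponent equals $2$ for $\lambda\le 1/2$, then increases strictly, and diverges at $\lambda^*\approx2.754$, the acyclicity threshold of random two-dimensional complexes. For $\kappa<2$ a polynomial time procedure is optimal. The general estimators are not known to be efficient.

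## 1 Introduction

Paired comparison data (PCD) are usually summarized by one merit per item. Such a summary cannot express that $i$ beats $j$, $j$ beats $k$ and $k$ beats $i$. When cyclic preferences are present, it is natural to ask which groups of items produce them.

Let $Y_{ijk}=\nu_{ij}+\epsilon_{ijk}$ be the $k$th comparison of items $i<j$, and let $\boldsymbol\nu=(\nu_{ij})$ be the preference profile. The profile space is the orthogonal sum of the subspace $\mathcal L$ of merit differences $\boldsymbol B\boldsymbol\mu=(\mu_i-\mu_j)$ and a cyclic subspace $\mathcal C$ (Jiang et al., 2011). For a triad $t=(i,j,k)$ with $i<j<k$, let $\boldsymbol c_t$ equal $1$ on the pairs $(i,j)$ and $(j,k)$, $-1$ on $(i,k)$, and $0$ elsewhere. These vectors span $\mathcal C$, so
$$\boldsymbol\nu=\boldsymbol B\boldsymbol\mu+\sum_{t\in S}\gamma_t\boldsymbol c_t \tag{1}$$
for some family $S$ of triads. Singh and Davidov (2024) call a representation with the fewest triads a minimal model, and pose its recovery as a model selection problem.

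Their guarantee of exact selection concerns a fixed number of items and triads that share at most one index. Their procedure screens triads by checking which pairs carry a cyclic effect. Other recent work tests for lack of fit (Singh and Davidov, 2026), fits Bayesian cyclic models (Okahara et al., 2026), or estimates the profile under approximate low rank (Lee and Chen, 2025). This leaves open how much overlapping cyclic structure can be identified, and from how much data.

The closest recovery results concern reconstructing a random hypergraph from its graph projection (Bresler et al., 2024, 2025; Gong et al., 2025). There all hyperedges have equal weight, and triples become unrecoverable once their number is polynomially larger than $K^{3/2}$. We study order $K^2$ triads with continuous coefficients. In this regime a positive fraction of *all* triads have a cyclic effect on each of their pairs, so the triads must be identified from linear relations among the observed values.

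Our contributions, all for the random model of Assumption 2.1, are as follows.

1. We characterize which triads can be placed on a list of length $O(K^2)$, for every density $\lambda$ and exponent $\kappa$, apart from triads whose load is at the critical value.
2. We determine the critical exponent for almost exact recovery, and show that it is finite exactly when $\lambda<\lambda^*$.
3. For $\kappa<2$ we give an optimal polynomial time procedure and an explicit formula for the fraction it recovers.

Balanced loads are due to Hajek (1990), and their limit theory to Anantharam and Salez (2016) and Delgosha and Anantharam (2017). Du (2025), building on Ding and Du (2023), used them to describe partial recovery in graph matching. Lee et al. (2025) used a related decomposition for planted subgraphs. The form of our answer parallels theirs. The new difficulty is that the dictionary $\{\boldsymbol c_t\}$ is deterministic and highly dependent, so a competing model can exploit its linear relations.

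Section 2 introduces the model and the loads, and Section 3 states the recovery theorems. Section 4 gives an example and Section 5 a discussion. Proofs are in the Supplement.

## 2 Overlapping triads, loads and minimal models

### 2.1 A random cyclic model

Let $\mathcal E$ be the set of $N=\binom K2$ pairs and $\mathcal T$ the set of triads. For $A\subseteq\mathcal T$, let $\partial A$ be the set of pairs it covers and $V_A=\operatorname{span}\{\boldsymbol c_t:t\in A\}$. For $H\subseteq\mathcal E$, let $A[H]$ consist of the triads of $A$ with all three pairs in $H$, and let $\mathbb R^H$ be the corresponding coordinate subspace. Limits are taken as $K\to\infty$, and "whp" means with probability tending to one.

**Assumption 2.1.** The profile is given by (1), with arbitrary unknown merits, and:

1. each triad belongs to $S$ independently with probability $p=\lambda/K$;
2. the $\gamma_t$ are IID, independent of $S$, with a bounded density $g$ and finite variance;
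3. every pair is compared $m=K^{\kappa+o(1)}$ times, with independent $\mathcal N(0,\sigma^2)$ errors.

Here $\lambda,\kappa,\sigma>0$ and $g$ are fixed and known.

Thus $|S|=(\lambda/3+o(1))N$ whp, and a pair lies in about $\lambda$ active triads on average. The family $S$ is the set of faces of a Linial–Meshulam complex. Let $x$ be the root in $(0,1)$ of $3(1-x)+(1+2x)\log x=0$, and put
$$\lambda^*=\frac{-\log x}{(1-x)^2}\approx2.754 .$$

**Fact 2.1** (Linial and Peled, 2016, Theorems 1.1, 1.3 and 1.4). *If $\lambda<\lambda^*$, then whp $|S|-\dim V_S=o(N)$, and only $O(K)$ triads outside $S$ have their vectors in $V_S$. If $\lambda>\lambda^*$, then whp $|S|-\dim V_S$ exceeds a positive multiple of $N$.*

Since the coefficients have a density, almost surely every family that represents the cyclic part of $\boldsymbol\nu$ has a span containing $V_S$. Minimal models are therefore bases of $V_S$. For $\lambda<\lambda^*$, every minimal model whp differs from $S$ in $o(N)$ triads, so we take $S$ as the target.

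A family is *connected* if its triads are linked through shared pairs, and the *components* of $S$ are its maximal connected subfamilies. A connected family of $k$ triads involves at most $k+2$ items. We call it a *tree* if it involves exactly $k+2$.

A tree is built by repeatedly attaching a triad with a new item along an existing pair. Hence it covers $2k+1$ pairs, its vectors are independent, and its pair–triad incidence graph has no cycle. Its connected subfamilies are trees, and it contains every triad whose three pairs it covers.

### 2.2 Loads

**Definition 2.1.** Let each pair in $\partial S$ divide one unit of mass among the triads of $S$ that contain it. The *loads* $\ell_t\in[0,3]$, $t\in S$, are the totals received under a division minimizing $\sum_t\ell_t^2$.

The loads are unique by strict convexity. For $\theta>0$ put $S_\theta=\{t\in S:\ell_t\le\theta\}$, $H_\theta=\partial S_\theta$, and
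$$\Phi_{S,\theta}(H)=|H|+\theta\,|S\setminus S[H]|,\qquad F_S(\theta)=\min_{H\subseteq\mathcal E}\Phi_{S,\theta}(H).$$
The following properties are standard in load balancing.

**Lemma 2.1.** *(a) We have $S[H_\theta]=S_\theta$ and $F_S(\theta)=\Phi_{S,\theta}(H_\theta)=\sum_t\min(\ell_t,\theta)$. For every $H$,*
$$\Phi_{S,\theta}(H)-F_S(\theta)\ \ge\sum_{t\in S[H]\triangle S_\theta}|\ell_t-\theta|. \tag{2}$$
*(b) In a component with $k$ triads all loads are at most $2+1/k$. If the component is a tree, they all equal $2+1/k$.*

**Proposition 2.1.** *The empirical distribution of the loads converges weakly, in probability, to a nonrandom law $\Lambda_\lambda$. Its restriction to $(2,3]$ consists of atoms at $2+1/k$, $k\ge1$, with masses*
$$w_k(\lambda)=\frac{3\lambda^{k-1}(2k+1)^{k-2}}{(k-1)!}\,e^{-(2k+1)\lambda}.$$
*The function $\rho(\lambda)=\min\operatorname{supp}\Lambda_\lambda$ is continuous, equals $2$ on $(0,1/2]$, and is strictly decreasing on $[1/2,\infty)$. Moreover $\rho(\lambda^*)=1$, and $\rho(\lambda)\le\lambda^*/\lambda$ for $\lambda\le\lambda^*$.*

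## 3 Limits of model selection

### 3.1 Which triads can be recovered

A *selection rule* is a family $\widehat S\subseteq\mathcal T$ computed from the data, possibly with independent randomization. Put
$$\theta=1+2/\kappa .$$
The following heuristic explains this value. Locating a triad costs about $\log K$ nats, and specifying its coefficient to within the noise costs $\frac\kappa2\log K$ more. Each pair supplies $\frac\kappa2\log K$ nats, so a triad needs $\theta$ pairs to itself.

**Theorem 3.1.** *Suppose Assumption 2.1 holds.*

*(a) For every $\varepsilon>0$ there are $M<\infty$ and a rule with $|\widehat S|\le MN$ such that*
$$\limsup N^{-1}\,\mathbb E\,|\{t\in S\setminus\widehat S:\ \ell_t\ge\theta+\varepsilon\}|\le\varepsilon .$$

*(b) For every $\varepsilon>0$, every $M<\infty$ and every rule with $|\widehat S|\le MN$, even one that knows the merits,*
$$\mathbb E\,|\{t\in S\cap\widehat S:\ \ell_t\le\theta-\varepsilon\}|=o(N).$$

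*(c) If $\theta<\rho(\lambda)$, there is a rule with $\mathbb E|\widehat S\triangle S|=o(N)$.*

There are order $K^3$ candidate triads. Unless $\theta$ is an atom of $\Lambda_\lambda$, the supremum of the fractions of $S$ that lists of length $O(K^2)$ can capture is exactly $\Lambda_\lambda((\theta,3])$.

**Remark 3.1.** Part (a) is stated for lists because of the identity $\boldsymbol c_{(1,2,3)}+\boldsymbol c_{(1,3,4)}-\boldsymbol c_{(1,2,4)}=\boldsymbol c_{(2,3,4)}$. If the pairs among items $2,3,4$ are involved with unrecoverable triads, any two of the three triads on the left explain the other pairs equally well. Part (c) and Theorem 3.3 need no list.

We say that *almost exact recovery* is possible if some rule has $\mathbb E|\widehat S\triangle S|=o(N)$.

**Theorem 3.2.** *Under Assumption 2.1, define*
$$\kappa_c(\lambda)=\frac{2}{\rho(\lambda)-1}\quad(\lambda<\lambda^*),\qquad \kappa_c(\lambda)=\infty\quad(\lambda\ge\lambda^*).$$
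*Almost exact recovery is possible if $\kappa>\kappa_c(\lambda)$. If $\kappa<\kappa_c(\lambda)$, every rule has $\liminf \mathbb E|\widehat S\triangle S|/N>0$.*

*The exponent $\kappa_c$ equals $2$ on $(0,1/2]$ and is finite, continuous and strictly increasing on $[1/2,\lambda^*)$. On that interval $\kappa_c(\lambda)\ge2\lambda/(\lambda^*-\lambda)$.*

### 3.2 A polynomial time procedure

Let $\tau=\sigma/\sqrt m$. Project the vector of pair averages onto $\mathcal C$, and add independent isotropic Gaussian noise of variance $\tau^2$ in $\mathcal L$. This removes the merits and gives
$$\boldsymbol Y=\sum_{t\in S}\gamma_t\boldsymbol c_t+\tau\boldsymbol Z,\qquad \boldsymbol Z\sim\mathcal N(\boldsymbol0,\boldsymbol I_N). \tag{3}$$
A tree $B\subseteq\mathcal T$ *fits* if the restriction $\boldsymbol Y_{\partial B}$ is within distance $\tau\log K$ of $V_B$. A pair $e$ *fits* if $|Y_e|\le\tau\log K$.

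**Tree-based selection** (for $\kappa<2$).

1. List the trees with fewer than $\kappa/(2-\kappa)$ triads that fit.
2. Discard those containing a pair or a smaller tree that fits.
3. Output the union $\widehat S$ of the remaining trees.

**Theorem 3.3.** *Suppose Assumption 2.1 holds with $\kappa<2$. Tree-based selection runs in polynomial time and satisfies*
$$\mathbb E\,|\widehat S\,\triangle\,\{t\in S:\ell_t>\theta\}|=o(N).$$
*It recovers the fraction $\sum_{k<\kappa/(2-\kappa)}w_k(\lambda)$ of $S$. This is optimal in the sense of Theorem 3.1(b) whenever $\kappa/(2-\kappa)$ is not an integer.*

## 4 Illustrative example

The table gives the optimal limiting fraction of recovered triads.

| $\kappa$ | $(0,1)$ | $(1,4/3)$ | $(4/3,3/2)$ | $(3/2,8/5)$ |
|---|---|---|---|---|
| $\lambda=1/4$ | 0 | 0.472 | 0.687 | 0.801 |
| $\lambda=1$ | 0 | 0.050 | 0.070 | 0.080 |

For $\lambda=1/4$ the fraction climbs to one through infinitely many steps, located at $\kappa=2k/(k+1)$. For $\lambda=2$, almost exact recovery is possible with polynomially many comparisons, but the exponent must exceed $5.3$. For $\lambda=3$ no exponent suffices.

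In all these cases the pair averages estimate each $\nu_{ij}$ consistently as soon as $m\to\infty$. Attributing cyclicality to particular triads is thus far more demanding than estimating the profile.

## 5 Discussion

In the random model, overlap is not in itself an obstacle to recovering a minimal model. Recovery is possible with polynomially many comparisons all the way to the density at which the active triads acquire order $K^2$ linear dependencies. The loads determine the price.

Several questions remain. We do not settle the behavior at $\kappa=\kappa_c$ or the best list constant $M$. We also give no closed form for $\rho$ on $(1/2,\lambda^*)$, although for rational $\theta$ the limit of $F_S(\theta)/N$ is a capacitated matching number of the kind studied by Leconte et al. (2013).

For $\lambda\le1/2$ and $\kappa\ge2$, adding noise and applying Theorem 3.3 recovers any fixed fraction below one in polynomial time. For $\lambda>1/2$ our optimal rules sample from the posterior, and we do not know whether $\kappa_c$ can be attained efficiently. Binary outcomes and incomplete comparison graphs are also open.

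---

# Supplement

Section A contains auxiliary lemmas and the proofs for Section 2. Section B treats $\kappa\ge2$. Section C treats $\kappa<2$ and completes the proofs.

Write $\alpha=\kappa/2$, so that $\tau=K^{-\alpha+o(1)}$ and $\alpha\theta=\alpha+1$. If the merits are known, subtracting them from the pair averages gives a sufficient statistic of the form (3). So we may work with (3) for both upper and lower bounds. Adding noise lowers $\alpha$ to any smaller positive value.

We identify a pair with its unit vector. Counts bounded by $|S|$ that are $o(N)$ whp are also $o(N)$ in expectation. We often use the bound
$$\binom{|\mathcal T|}{a}\le \frac{(KN)^a}{a!}\le K^ae^N. \tag{4}$$

## A Auxiliary results and proofs for Section 2

### Proof of Lemma 2.1

At an optimal division, a pair gives mass only to those of its triads that have the smallest load. So the pairs of $H_\theta$ give all their mass to $S_\theta$. This yields $|H_\theta|=\sum_{S_\theta}\ell_t$. It also yields $S[H_\theta]=S_\theta$, since any other triad in $S[H_\theta]$ would have load zero. For every $H$ we have $|H|\ge\sum_{S[H]}\ell_t$. Part (a) follows.

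For (b), let $B$ consist of the triads of largest load in the component. If $B$ is the whole component, this load is $|\partial B|/k\le2+1/k$. Otherwise, order $B$ so that each triad shares a pair with an earlier one or with a triad outside $B$. A pair shared with a triad outside $B$ gives nothing to $B$. Hence at most $2|B|$ pairs contribute to $B$, and its load is at most $2$. In a tree the loads sum to $2k+1$, which forces equality. ∎

### Four auxiliary lemmas

Put $d=\lfloor3\log K/\log\log K\rfloor$ and $r=\lceil\log K/\sqrt{\log\log K}\rceil$. Then $r/d\to\infty$, and $C^r=K^{o(1)}$ for every constant $C$. Call $S$ *regular* if:

- **(R1)** $|S|\le\lambda N$ and no pair lies in more than $d$ triads of $S$;
- **(R2)** at most $K^{3/2}$ connected subfamilies with at most $2r$ triads fail to be trees.

**Lemma A.1.** *Whp $S$ is regular.*

**Proof.** A pair lies in at least $d$ active triads with probability at most $(e\lambda/d)^d=K^{-3+o(1)}$. Together with the concentration of $|S|$, this gives (R1).

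Explore a connected family of $k$ triads breadth first. It is determined by an initial pair, the numbers of new triads attached to successive pairs (at most $16^k$ choices), and the third item of each triad. If it is not a tree, one of these items has appeared before. The expected number of such families in $S$ is therefore at most $N(16\lambda)^kk(k+2)/K$. The sum over $k\le2r$ is $K^{1+o(1)}$, and Markov's inequality gives (R2). ∎

The next lemma controls the linear relations in the dictionary. Part (b) is in the spirit of the rank bounds of Barak et al. (2011).

**Lemma A.2.** *(a) Let $W$ be spanned by triad vectors and unit vectors. Suppose that pairs $e_1,\dots,e_j$ satisfy*
$$0<\operatorname{dist}\big(e_i,\,W+\operatorname{span}(e_1,\dots,e_{i-1})\big)^2\le\delta<1\quad\text{for all }i.$$
*Then $j\le N\log3/\log(1/\delta)$.*

*(b) For every $A\subseteq\mathcal T$ and $L>2$ there is $G\subseteq\mathcal E$ such that*
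$$\dim(V_A+\mathbb R^G)\le\dim V_A+\frac{N\log3}{\log(L/2)},$$
*and each pair outside $G$ lies in fewer than $L$ triads $t$ with $\boldsymbol c_t\in V_A+\mathbb R^G$.*

**Proof.** (a) Choose a basis of $W$ among the spanning vectors and append $e_1,\dots,e_j$. The Gram determinant is a positive integer. By Gram–Schmidt it is at most $3^N\delta^j$.

(b) Suppose $e$ lies in $L$ triads whose vectors belong to a subspace $W$, and let $\boldsymbol f\perp W$. For each of these triads, with other pairs $e'$ and $e''$, we have $f_{e'}^2+f_{e''}^2\ge f_e^2/2$. These other pairs are all distinct, so $\|\boldsymbol f\|^2\ge Lf_e^2/2$. Hence $\operatorname{dist}(e,W)^2\le2/L$.

Start from $G=\emptyset$ and add pairs violating the conclusion, one at a time, until none is left. By (a) with $\delta=2/L$, at most $N\log 3/\log(L/2)$ of these additions raise the dimension. ∎

The next lemma combines the integrality argument of Lück (1994) with the matching measure of Abért et al. (2016). See also Bordenave et al. (2011). We include a proof because we need uniformity in $G$.

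**Lemma A.3.** *The following hold uniformly over regular $S$.*

*(a) Uniformly over $G\subseteq\mathcal E$,*
$$\dim(V_S+\mathbb R^G)=\min_{H\supseteq G}\Phi_{S,1}(H)+o(N).$$

*(b) The orthogonal projection onto $V_S^\perp$ is within squared Frobenius distance $o(N)$ of a matrix $Q$ with the following property. If $e\ne e'$ and $Q(e,e')\ne0$, then $e$ and $e'$ are covered by a connected subfamily of $S$ with at most $r$ triads.*

**Proof.** Suppose that $O(N)$ numbers $\xi_i\in[0,4d]$ have sum $O(N)$, and that the nonzero ones have product at least $1$. Then
$$\sum_{\xi_i>0}(1-\xi_i/4d)^r=o(N). \tag{5}$$
Indeed, the product condition shows that at most $\sum_i\xi_i/\log(1/\eta)$ of them lie in $(0,\eta)$. Each larger one contributes at most $e^{-r\eta/4d}$. Take $\eta=\sqrt{d/r}$.

(a) Delete one triad from each family counted in (R2). This changes both sides by $o(N)$ and removes all cycles of length at most $4r$ from the incidence graph. Let $D$ be the matrix whose columns are the remaining $\boldsymbol c_t$, restricted to the rows outside $G$. Let $\Gamma$ be the bipartite graph of its nonzero entries, with $n$ vertices and matching number $a$.

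Compare the characteristic polynomial of $\left(\begin{smallmatrix}0&D\\D^\top&0\end{smallmatrix}\right)$ with the matching polynomial of $\Gamma$. Both are monic with integer coefficients. Both have only real roots $x$, with $x^2\le4d$. For the first this follows from $\|D\|^2\le3d$, and for the second it is the theorem of Heilmann and Lieb (1972). In both cases $\sum x^2$ is twice the number of edges of $\Gamma$.

Since $\Gamma$ has no cycle of length at most $4r$, expanding the determinant shows that the coefficients of $x^{n-j}$ agree for $j\le4r$. By Newton's identities, $\sum(1-x^2/4d)^r$ is the same for both polynomials. By (5), the multiplicities of zero differ by $o(N)$. These multiplicities are $n-2\operatorname{rank}D$ and $n-2a$.

Finally, $\dim(V_S+\mathbb R^G)=|G|+\operatorname{rank}D$, and König's theorem gives $|G|+a=\min_{H\supseteq G}\Phi_{S,1}(H)$.

(b) Take $Q=(I-\sum_{t\in S}\boldsymbol c_t\boldsymbol c_t^\top/4d)^r$. Apply (5) to the eigenvalues of the integer matrix $\sum_{t\in S}\boldsymbol c_t\boldsymbol c_t^\top$. ∎

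**Lemma A.4.** *Let $\partial A\subseteq H$ and $u=\dim V_A$. Let the $\zeta_t$, $t\in A$, be independent with densities bounded by $b$. Then $\sum_{t\in A}\zeta_t\boldsymbol c_t+\tau\boldsymbol Z_H$ has a density on $\mathbb R^H$ bounded by $b^u(2\pi\tau^2)^{-(|H|-u)/2}$.*

**Proof.** Condition on the coefficients outside a basis of $V_A$ chosen from $A$. The Gram determinant of this basis is at least $1$, so the component in $V_A$ has density at most $b^u$. The orthogonal component is independent Gaussian noise. ∎

### Proof of Proposition 2.1

*Convergence.* Let $\theta=a/b$ be rational. In the incidence graph, replace each pair by $b$ copies and each triad by $a$ copies. By König's theorem, the matching number of the resulting graph is $bF_S(\theta)$.

The incidence graph converges locally to the tree in which a pair has $\operatorname{Poisson}(\lambda)$ child triads, each with two child pairs (Linial and Peled, 2016, Lemma 3.1). The enlarged graph therefore converges locally too. Normalized matching numbers converge under local convergence, to a limit determined by the limiting graph (Bordenave et al., 2013, Theorem 1). Applying this to disjoint unions of many independent copies shows that $\mathbb EF_S(\theta)/N$ has a limit $f_\lambda(\theta)$.

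Changing one triad changes $F_S(\theta)$ by at most $\theta$, so its variance is $O(N)$ by the Efron–Stein inequality. By Lipschitz continuity in $\theta$, we get $F_S(\theta)/N\to f_\lambda(\theta)$ in probability for all $\theta>0$. Lemma 2.1(a) now gives weak convergence of the loads, with
$$f_\lambda(\theta)=\frac\lambda3\int\min(x,\theta)\,\Lambda_\lambda(dx).$$
In particular, $\theta>\rho(\lambda)$ if and only if, for some $\delta>0$, whp some $H$ satisfies
$$|H|\le\theta|S[H]|-\delta N. \tag{6}$$

*Atoms.* The component of a triad is approximated by a branching process that starts from three pairs, each pair having $2\cdot\operatorname{Poisson}(\lambda)$ children. By the hitting time formula, it has $k$ triads with probability
$$\frac3{2k+1}\,\mathbb P\{\operatorname{Poisson}((2k+1)\lambda)=k-1\}=w_k(\lambda).$$
Lemma 2.1(b) and (R2) give the description on $(2,3]$, and hence $\rho\le2$. The process dies out when $\lambda\le1/2$, so then $\rho=2$.

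*Continuity.* Retain each triad independently with probability $q<1$. Condition (6) passes from the thinned family to $S$. It passes from $S$ to the thinned family with $\theta/q$ in place of $\theta$. Thus
$$\rho(\lambda)\le\rho(q\lambda)\le\rho(\lambda)/q .$$
So $\rho$ is positive, continuous and nonincreasing. Lemma A.3(a) with $G=\emptyset$ and Fact 2.1 show that $\rho\ge1$ below $\lambda^*$ and $\rho<1$ above it. Hence $\rho(\lambda^*)=1$, and $\rho(\lambda)\le\lambda^*/\lambda$ for $\lambda\le\lambda^*$.

*Strict decrease.* Consider the random hypergraph on $N$ vertices that contains each triple with probability $2\lambda/N^2$. It has the same local limit, and hence the same $f_\lambda$. Write $e(H)$ for the number of its triples inside $H$, and let $\lambda>1/2$.

We claim that there is $x_0>0$ such that, for all $\theta$ slightly above $\rho(\lambda)$, whp some $H$ has $|H|\ge x_0N$ and $|H|\le\theta e(H)+1$. If $\rho(\lambda)=2$, take the giant component (Schmidt-Pruzan and Shamir, 1985). Otherwise fix $\theta_0\in(\rho(\lambda),2)$. The expected number of sets of size $h$ with $e(H)\ge h/\theta_0$ is at most $\{C(h/N)^{2/\theta_0-1}\}^h$. The sum over $1\le h\le x_0N$ tends to zero for small $x_0$, so the set in (6) is large enough whenever $\theta<\theta_0$.

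Raising $\lambda$ to $\lambda'>\lambda$ whp adds at least $\delta' N$ triples inside $H$, where $\delta'=(\lambda'-\lambda)x_0^3/4$. There are whp at most $\lambda'N$ triples in all. So (6) gives $\rho(\lambda')\le\theta(1-\delta'/2\lambda')$. Let $\theta\downarrow\rho(\lambda)$. ∎

## B The case $\kappa\ge2$

Given $\boldsymbol Y$, draw $S'$ from the posterior distribution of $S$, independently of everything else. The pair $(S,S')$ is exchangeable. Write $\Phi_S=\Phi_{S,\theta}$ and $\bar F=f_\lambda(\theta)N$. The following proposition is the core of the argument. Its first two steps are a form of the planting argument of Achlioptas and Coja-Oghlan (2008).

**Proposition B.1.** *If $\alpha\ge1$, then whp there is $H\subseteq\mathcal E$ such that*
$$\Phi_S(H)\le F_S(\theta)+o(N),\qquad\Phi_{S'}(H)\le F_{S'}(\theta)+o(N),\qquad|S\cap S'[H]|=o(N).$$
*If $\alpha>1$, then in addition $\dim(V_{S\cup S'}+\mathbb R^H)\le\dim(V_S+\mathbb R^H)+o(N)$.*

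**Proof.** *Step 1: the marginal density is not small.* Let $q(\boldsymbol y)$ be the density of $\boldsymbol Y$, and fix $\varepsilon>0$. Let $\mathcal Y$ be the set of $\boldsymbol y$ with $\|\boldsymbol y\|\le\sqrt N\log K$ that lie within $2\tau\sqrt N$ of $V_A+\mathbb R^H$, for some $A$ and $H$ with $|H|+\theta|A|\le\bar F+\varepsilon N$. Taking $A=S\setminus S_\theta$ and $H=H_\theta$, and using $\mathbb E\|\boldsymbol Y\|^2=O(N)$, we see that $\boldsymbol Y\in\mathcal Y$ whp.

A ball of radius $\sqrt N$ has volume at most $e^{\pi N}$ in every dimension. So each choice of $(A,H)$ contributes volume at most $K^{-\alpha(N-|H|-|A|)+o(N)}$. There are $2^N$ sets $H$, and (4) counts the sets $A$. Since $|A|+\alpha(|H|+|A|)=\alpha(|H|+\theta|A|)$, we obtain
$$\operatorname{vol}\mathcal Y\le K^{-\alpha(N-\bar F)+\alpha\varepsilon N+o(N)}.$$
The part of $\mathcal Y$ on which $q\le K^{\alpha(N-\bar F)-(\alpha+1)\varepsilon N}$ therefore has vanishing probability. Letting $\varepsilon\to0$ slowly, the event
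$$\Omega=\{q(\boldsymbol Y)\ge K^{\alpha(N-\bar F)-o(N)}\}$$
holds whp.

*Step 2: the joint law.* Write $\mathbb P(s)=\mathbb P(S=s)$. The integral $\int q(\boldsymbol y\mid s)q(\boldsymbol y\mid s')\,d\boldsymbol y$ is the density at zero of the difference of two independent observations. By Lemma A.4 it is at most $K^{\alpha(N-\dim V_{s\cup s'})+o(N)}$. Bayes' formula gives
$$\mathbb P(S=s,\,S'=s',\,\Omega)\le\mathbb P(s)\,\mathbb P(s')\,K^{\alpha(\bar F-\dim V_{s\cup s'})+o(N)}. \tag{7}$$

*Step 3: encoding the competitor.* For each $(s,s')$, take $G$ from Lemma A.2(b) with $A=s\cup s'$ and $L=\lceil\sqrt{\log K}\rceil$. Choose $J\subseteq s'$ whose vectors form a basis of $V_{s\cup s'}+\mathbb R^G$ modulo $V_s+\mathbb R^G$. Put
$$D=s'\setminus(s'[G]\cup J),\qquad O=s\cap s'[G].$$
The sets $J$, $D$ and $O$ are disjoint subsets of $s'$.

Every triad of $D$ has a pair outside $G$, and its vector lies in $V_{s\cup J}+\mathbb R^G=V_{s\cup s'}+\mathbb R^G$. Hence $D$ is contained in a set of at most $LN$ triads that is determined by $(s,G,J)$.

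Fix a regular $s$ and group the $s'$ according to $(G,J,D,O)$. Each group has prior probability at most $p^{|J|+|D|+|O|}$. Summing over $G$, $J$, $D$ and $O$, and using $Kp=\lambda$, we get
$$\sum_{s'}\mathbb P(s')K^{|D|+|O|}\le2^N(1+p)^{|\mathcal T|}(1+\lambda)^{LN}(1+\lambda)^{|s|}=K^{o(N)}.$$
Combining this with (7) and Markov's inequality, whp
$$|D|+|O|+\alpha\dim V_{S\cup S'}\le\alpha\bar F+o(N). \tag{8}$$

*Step 4: comparison with the loads.* By Lemmas A.2(b) and A.3(a), some $H\supseteq G$ satisfies
$$\dim V_{S\cup S'}\ge\dim(V_S+\mathbb R^G)+|J|-o(N)\ge|H|+|S\setminus S[H]|+|J|-o(N).$$
Also
$$|D|+|O|=|S'\setminus S'[H]|+|S'[H]\setminus S'[G]|+|O|-|J|\ge|S'\setminus S'[H]|+|S\cap S'[H]|-|J|.$$
Since $\alpha\theta=\alpha+1$,
$$\alpha|H|+\alpha|S\setminus S[H]|+|S'\setminus S'[H]|=\frac{\alpha}{1+\alpha}\{\alpha\Phi_S(H)+\Phi_{S'}(H)\}.$$
Substituting into (8) gives
$$\frac{\alpha}{1+\alpha}\Big\{\alpha(\Phi_S(H)-\bar F)+(\Phi_{S'}(H)-\bar F)\Big\}+(\alpha-1)|J|+|S\cap S'[H]|\le o(N).$$
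Whp $F_S(\theta)$ and $F_{S'}(\theta)$ both equal $\bar F+o(N)$. So each of the four terms on the left is at least $-o(N)$, and each is therefore $o(N)$. For $\alpha>1$ we get $|J|=o(N)$, which gives the last claim because $G\subseteq H$. ∎

### Proof of Theorem 3.1(b) for $\kappa\ge2$

By (2) and Proposition B.1, all but $o(N)$ triads of $S_{\theta-\varepsilon}$ lie in $S[H]$. Only $o(N)$ triads of $S[H]$ belong to $S'$. With $\pi_t=\mathbb P(t\in S\mid\boldsymbol Y)$, this gives
$$\mathbb E\sum_{t\in S_{\theta-\varepsilon}}\pi_t=\mathbb E|S_{\theta-\varepsilon}\cap S'|=o(N).$$
For any $\delta>0$, split the selected triads according to whether $\pi_t\ge\delta$. Then
$$\mathbb E|\widehat S\cap S_{\theta-\varepsilon}|\le\delta^{-1}o(N)+\mathbb E\sum_{t\in\widehat S}\pi_t\,\mathbb I(\pi_t<\delta)\le o(N)+\delta MN .$$
Let $\delta\to0$. ∎

### Proof of Theorem 3.1(a) for $\kappa>2$

By adding noise we may increase $\theta$ slightly. So assume that $\theta\in(1,2)$ is not an atom of $\Lambda_\lambda$. It suffices to capture almost all triads with $\ell_t>\theta$.

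*Step 1: two nearly equal projections.* Take $H$ from Proposition B.1. Since $\theta$ is not an atom, (2) gives $|S[H]\triangle S_\theta|=o(N)$. Also
$$|H\setminus\partial(S[H])|=\Phi_S(H)-\Phi_S(\partial(S[H]))=o(N).$$
Therefore $|H\triangle H_\theta|=o(N)$. The same holds for the set $H'_\theta$ defined from $S'$.

Let $W=V_S+\mathbb R^{H_\theta}$ and $W'=V_{S'}+\mathbb R^{H'_\theta}$. Let $P$ and $P'$ be the projections onto their orthogonal complements. Proposition B.1 gives $\dim(W+W')-\dim W=o(N)$, and exchangeability gives the same with $\dim W'$. Comparing each projection with the projection onto $(W+W')^\perp$, we find that whp
$$\|P-P'\|_F^2=o(N). \tag{9}$$

*Step 2: few diagonal entries are small.* For $0<\delta<1$ let $G_\delta=\{e\notin H_\theta:P(e,e)<\delta\}$. Since $P(e,e)=\operatorname{dist}(e,W)^2$, Lemma A.2(a) gives
$$\dim(W+\mathbb R^{G_\delta})-\dim W\le N\log3/\log(1/\delta).$$
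On the other hand, $H_\theta$ minimizes $\Phi_{S,\theta}$. So every $H_1\supseteq H_\theta$ has $|S[H_1]|-|S_\theta|\le|H_1\setminus H_\theta|/\theta$, and hence
$$\Phi_{S,1}(H_1)-\Phi_{S,1}(H_\theta)\ge(1-1/\theta)\,|H_1\setminus H_\theta|.$$
By Lemma A.3(a), the dimension increment above is at least $(1-1/\theta)|G_\delta|-o(N)$. Thus $|G_\delta|\le CN/\log(1/\delta)+o(N)$.

The number of active triads through a pair has bounded second moment. By Cauchy–Schwarz, the expected number of triads of $S$ with a pair in $G_\delta$ is at most
$$C'N/\sqrt{\log(1/\delta)}+o(N). \tag{10}$$

*Step 3: the list.* Let $\widehat S$ consist of all triads containing distinct pairs $e,e'$ with $|P'(e,e')|\ge\delta/4$. This is a selection rule, since it depends only on $S'$. Two pairs lie in at most one common triad and $\|P'\|_F^2\le N$. Hence $|\widehat S|\le16N/\delta^2$.

A triad $t\in S$ with $\ell_t>\theta$ has a pair $e\notin H_\theta$. Apart from the triads counted in (10), $P(e,e)\ge\delta$. As $P\boldsymbol c_t=\boldsymbol0$, another pair $e'$ of $t$ has $|P(e,e')|\ge\delta/2$. By (9), all but $o(N)$ such triads belong to $\widehat S$. Choose $\delta$ small. ∎

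### Proof of Theorem 3.1(c)

Here $\theta<\rho(\lambda)\le2$. So $\kappa>2$, $\theta$ is not an atom, and the preceding proof applies. In addition, $H_\theta$ and $H'_\theta$ have size $o(N)$. We show that $\widehat S=S'$ succeeds.

Let $Q'$ be the matrix of Lemma A.3(b) for $S'$. By (9), $\|P-Q'\|_F^2=o(N)$ whp.

Apart from the triads counted in (10) and $o(N)$ others, a triad $t\in S$ has $P(e,e)\ge\delta$ for all three of its pairs. Each of its pairs is then linked to another by an entry of $P$ of absolute value at least $\delta/2$. So two such links connect all three pairs. For all but $o(N)$ of these triads, the two corresponding entries of $Q'$ are nonzero.

In that case the three pairs of $t$ are covered by a connected subfamily of $S'$ with at most $2r$ triads. If this subfamily is a tree, it contains $t$. By (R2), the other subfamilies account for at most $K^{3/2}(2r+2)^3=o(N)$ triads.

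Letting $\delta\to0$ gives $\mathbb E|S\setminus S'|=o(N)$. Exchangeability gives $\mathbb E|S'\setminus S|=o(N)$. ∎

## C The case $\kappa<2$

Here $\alpha<1$. Put $\beta_k=k-\alpha(k+1)$, and note that $\beta_k<0$ exactly when $k<\kappa/(2-\kappa)$. Call a tree $B\subseteq\mathcal T$ *spurious* if $\partial B\subseteq\partial S$ and $B$ contains no component of $S$.

**Lemma C.1.** *Fix $k\ge1$. The expected number of spurious trees with $k$ triads that fit is at most $K^{2+\beta_k+o(1)}$. The expected number of those that also contain a triad of $S$ is at most $K^{2+\beta_k-(1-\alpha)+o(1)}$.*

**Proof.** There are $O(K^{k+2})$ trees with $k$ triads. Fix one, $B$, and let $X$ be the set of active triads with at least two pairs in $\partial B$. These use only items of $B$, so $\mathbb P(|X|=x)=O(K^{-x})$.

We claim that if $B$ is spurious, the restriction of $V_S$ to the coordinates $\partial B$ has codimension at most $|X|$. Let $\boldsymbol f\in\mathbb R^{\partial B}$ be orthogonal to $V_S$. Then $\boldsymbol f$ vanishes on every pair covered by $S\setminus X$.

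Partition $\partial B$ into classes connected through triads of $X$. Explore a class with $x_i$ such triads, starting from one pair. The starting pair contributes at most one free value of $\boldsymbol f$, and so does each triad. A triad with only two pairs in $\partial B$ contributes none. Neither does a starting pair covered by $S\setminus X$.

So the class carries at most $x_i$ free values, unless all its triads have three pairs in $\partial B$ and none of its pairs is covered by $S\setminus X$. In that case its triads form a component of $S$ contained in $B$, which is excluded. This proves the claim.

Given $S$ with $|X|=x$, the projection of $\boldsymbol Y_{\partial B}$ orthogonal to $V_B$ therefore depends on the coefficients through a matrix of rank at least $k+1-x$. Up to relabeling, its columns come from a finite set depending only on $k$. Since $g$ is bounded, $B$ fits with conditional probability $O((\tau\log K)^{k+1-x})$. This bound is trivial when $x\ge k+1$.

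The expected count for a given $x$ is thus at most $K^{2+\beta_k-(1-\alpha)x+o(1)}$. Sum over $x\ge0$ for the first claim and over $x\ge1$ for the second. ∎

### Proof of Theorem 3.3

The procedure examines polynomially many trees of bounded size. With probability $1-K^{-\omega(1)}$, every uncovered pair fits, and so does every tree component in the size range examined. On this event, an accepted tree that is not a component of $S$ is spurious. By Lemma C.1, the expected number of these is $o(N)$.

Conversely, let $B$ be a tree component in the size range, and let $B_0$ be a smaller tree in $B$. Some triad of $B\setminus B_0$ has exactly one pair in $\partial B_0$. Its coefficient moves $\boldsymbol Y_{\partial B_0}$ along a unit vector, and no unit vector lies in $V_{B_0}\subseteq\mathcal C$. So $B_0$ fits with probability $O(\tau\log K)$, and the same holds for each pair of $B$. Hence $B$ is accepted with probability $1-o(1)$.

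By Lemma 2.1(b) and (R2), the union of the tree components in the size range differs from $\{t:\ell_t>\theta\}$ in $o(N)$ triads. Proposition 2.1 gives the fraction. If $\kappa/(2-\kappa)$ is not an integer, $\theta$ is not an atom of $\Lambda_\lambda$, and optimality follows from Theorem 3.1(b), proved next. ∎

### Proof of Theorem 3.1(b) for $\kappa<2$

Let $k$ be the least positive integer with $\beta:=\beta_k>0$. Then $\beta\le1-\alpha$. By Lemma 2.1(b) and (R2), all but $o(N)$ triads with load below $\theta$ lie in components with at least $k$ triads. We show that $\widehat S$ captures $o(N)$ triads from such components.

Color each triad of $S$ red independently with probability $1/2$. Let $U$ be the union of those components of the red family that are trees with exactly $k$ triads, and let $n$ be their number. Let $\mathcal R$ record $S\setminus U$, the coefficients on $S\setminus U$, and $\partial U$. Put
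$$\widetilde{\boldsymbol Y}=\boldsymbol Y-\sum_{t\in S\setminus U}\gamma_t\boldsymbol c_t.$$
We bound the conditional entropy $\operatorname{Ent}(U\mid\boldsymbol Y,\mathcal R)$ from both sides.

*Step 1: lower bound.* We have $\operatorname{Ent}(S)\ge\mathbb E|S|\log K-O(N)$. By (4), $\operatorname{Ent}(S\setminus U)\le\mathbb E|S\setminus U|\log K+O(N)$. The set $\partial U$ has entropy $O(N)$, and the revealed coefficients are independent of $U$ given $S\setminus U$. Hence
$$\operatorname{Ent}(U\mid\mathcal R)\ge k\,\mathbb En\,\log K-O(N).$$

Given $\mathcal R$, only the $(2k+1)n$ coordinates of $\widetilde{\boldsymbol Y}$ in $\partial U$ carry information about $U$. They have bounded second moments, so their differential entropy is at most $O(N)$. Given $U$ as well, Lemma A.4 bounds their differential entropy below by $-\alpha(k+1)n\log K-o(N\log K)$. Subtracting the resulting bound on the mutual information gives
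$$\operatorname{Ent}(U\mid\boldsymbol Y,\mathcal R)\ge\beta\,\mathbb En\,\log K-o(N\log K). \tag{11}$$

*Step 2: upper bound.* Let $\mathcal B$ be the set of trees $B$ with $k$ triads and $\partial B\subseteq\partial U$ that fit $\widetilde{\boldsymbol Y}$. Let $\mathcal B_1$ consist of its members that contain a triad of $\widehat S\cap U$.

On $\partial U$, the vector $\widetilde{\boldsymbol Y}$ agrees with the observation (3) generated by the red family, which has density $\lambda/2$. Each member of $\mathcal B$ is either one of the $n\le N$ trees of $U$ or is spurious for the red family. By Lemma C.1 and $\beta\le1-\alpha$, whp
$$|\mathcal B|\le K^{2+\beta+o(1)},\qquad|\mathcal B_1|\le K^{2+o(1)},$$
and all trees of $U$ belong to $\mathcal B$. The exceptional event contributes $o(N\log K)$ to the entropy, because $|U|\le N$.

Conditioning on $\widehat S$ does not change the entropy in (11). Revealing $\widehat S\cap U$ then costs at most $MN\log2$, after which $\mathcal B$ and $\mathcal B_1$ are known. Let $n_1$ be the number of trees of $U$ that contain a triad of $\widehat S$. Given $n$ and $n_1$, the number of possibilities for $U$ is at most
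$$\binom{|\mathcal B|}{n-n_1}\binom{|\mathcal B_1|}{n_1}\le K^{\beta(n-n_1)+o(N)},$$
where we used $\binom{b}{a}\le(b/N)^ae^N$. Hence
$$\operatorname{Ent}(U\mid\boldsymbol Y,\mathcal R)\le\beta\,\mathbb E(n-n_1)\log K+o(N\log K).$$
Comparison with (11) gives $\mathbb En_1=o(N)$, and so $\mathbb E|\widehat S\cap U|=o(N)$.

*Step 3: removing the coloring.* For each $t$ in a component with at least $k$ triads, choose a connected subfamily $A_t\ni t$ with $k$ triads. By (R2), it is a tree for all but $o(N)$ such $t$. Let $a(t)$ be the number of active triads with a pair in $\partial A_t$. The expected number of active triads within $k$ steps of an active triad is bounded. So the expected number of $t$ with $a(t)>a$ is $O(N/a)$.

The coloring is independent of $(S,\widehat S)$, and it makes $A_t$ a red component with probability $2^{-a(t)}$. The expected number of triads captured from components with at least $k$ triads is therefore at most
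$$2^a\,\mathbb E|\widehat S\cap U|+O(N/a)+o(N).$$
Let $K\to\infty$ and then $a\to\infty$. ∎

### Proof of Theorem 3.1(a) for $\kappa\le2$

Add noise so that $\theta$ increases to a value in $(\theta,\theta+\varepsilon)$. This value exceeds $2$, so Theorem 3.3 applies. Replace the output by $\emptyset$ if it has more than $\lambda N$ triads, an event of vanishing probability. ∎

### Proof of Theorem 3.2

The inequality $\kappa>\kappa_c(\lambda)$ is equivalent to $\theta<\rho(\lambda)$, so Theorem 3.1(c) gives the positive statement.

If $\kappa<\kappa_c(\lambda)$, then $\theta>\rho(\lambda)$, and $\Lambda_\lambda([0,\theta-\varepsilon))>0$ for some $\varepsilon>0$. By Theorem 3.1(b), every rule with $|\widehat S|\le\lambda N$ misses a positive fraction of $S$. Any longer output can be replaced by $\emptyset$ without increasing the error, on the event $|S|\le\lambda N/2$, which holds whp. This gives the negative statement for all rules.

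The properties of $\kappa_c$ follow from Proposition 2.1. ∎
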